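# Sharp sparsity bounds for approximate covariance selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nonzero coefficients are needed to solve the ℓ₁-penalized covariance selection problem up to an objective error $\delta$ per variable. Suppose that the $n$ sample variances are at most one, that the penalty is $\rho\le1$, and that the eigenvalues of the estimate must lie in $[\alpha,\beta]$, with $\alpha\le1/2$ and $\beta\ge2$. We first show that a greedy method finds such a solution with $O\big(n(\delta+\alpha+1/\beta)/(\rho\delta)^2\big)$ off-diagonal nonzeros. We then construct covariance matrices for which this many are necessary, whenever $\rho$ and $\delta$ are below absolute constants and $n\ge(\rho\delta)^{-36}$.

## 1. Introduction

We study how sparse a near-optimal estimate can be in covariance selection. Given an $n\times n$ sample covariance matrix $\Sigma$, d'Aspremont, Banerjee and El Ghaoui [1] estimate the inverse covariance by solving

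$$
\begin{array}{ll}
\text{maximize} & F(X):=\log\det X-\langle\Sigma,X\rangle-\rho\|X\|_1\\
\text{subject to} & \alpha I\preceq X\preceq\beta I
\end{array}\tag{1}
$$

over $X\succ0$, where $\|X\|_1=\sum_{ij}|X_{ij}|$. The penalty is a convex substitute for the number of nonzero coefficients. The bounds $\alpha$ and $\beta$, which may be $0$ and $\infty$, control conditioning. An *edge* of $X$ is a pair $i<j$ with $X_{ij}\ne0$, and missing edges represent conditional independences.

The substitute need not produce a sparse matrix. For $\Sigma=\mathbf 1\mathbf 1^T$, $\rho<1$ and no eigenvalue bounds, the solution is $((1-\rho)\mathbf 1\mathbf 1^T+2\rho I)^{-1}$, which has every edge. Since (1) is solved approximately in practice, we ask how many edges are needed to come within $\delta n$ of its optimal value. Under the normalization (3) below, for small $\rho,\delta$ and large $n$, the worst-case answer is

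$$
\mathcal E:=n\,\frac{\delta+\alpha+1/\beta}{\rho^2\delta^2},\tag{2}
$$

up to absolute constant factors. Without eigenvalue bounds, the number of edges thus grows like $1/\delta$. A fixed bound on either end of the spectrum changes this to $1/\delta^2$, and the transition occurs at $\delta\approx\alpha+1/\beta$.

The complexity estimates in [1] and their improvements [2, 3] count iterations and do not bound the number of edges. Shalev-Shwartz, Srebro and Zhang [4] obtained general trade-offs between sparsity and accuracy, with exponent one for smooth losses and two for Lipschitz losses. Our greedy analysis follows their fully corrective scheme. Their bounds do not give (2), because $\log\det$ has no uniform smoothness constant and their steps need not respect eigenvalue bounds. Greedy edge selection for Gaussian models appears in [5], in [6] with recovery guarantees for sparse models, and in fully corrective form in [7].

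Batson, Spielman and Srivastava [8] used barriers to control a spectrum while adding edges, and spectral sparsification was recently applied to totally positive Gaussian models [9]. Here we make no assumption on signs, on the conditioning of $\Sigma$, or on an underlying sparse model. Our lower bounds end with an inequality of Alon–Boppana type, as do the lower bounds for graph sparsifiers in [10]. We know of no earlier published bound for (1) that is linear in $n$ for all such data, and of no matching lower bound.

Section 2 states the results and draws a consequence of the optimality conditions. Section 3 gives the greedy algorithm, and Section 4 constructs the worst-case examples.

## 2. Problem setup

### 2.1. Sparse approximate solutions

We assume throughout that

$$
\Sigma\succeq0,\quad \Sigma_{ii}\le1,\quad 0<\rho\le1,\quad 0\le\alpha\le\tfrac12,\quad 2\le\beta\le\infty.\tag{3}
$$

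Let $X^\star$ be the solution of (1) and $F^\star$ its value. A *$\delta$-solution* is a feasible $X$ with $F(X)\ge F^\star-\delta n$. We write $\|\cdot\|$ for the spectral norm.

**Theorem 1.** *Under (3), for every $n$ and every $\delta>0$, problem (1) has a $\delta$-solution with at most $4\cdot10^5\,\mathcal E$ edges.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\alpha,\beta$ be as in (3), and let $0<\rho\le1/64$, $0<\delta\le c$ and $n\ge(\rho\delta)^{-36}$. Then there is a matrix $\Sigma$ satisfying (3) for which every $\delta$-solution has at least $c\,\mathcal E$ edges.*

We have not optimized the constants or the exponent 36. In the range of Theorem 2, any method that starts from a diagonal matrix and creates at most one edge per iteration needs $\Omega(\mathcal E)$ iterations in the worst case. The method of Section 3 attains this count. Each of its iterations solves a convex subproblem, so this is not a statement about running time.

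The theorems also give the cost of putting a cardinality penalty back into (1).

**Corollary 3.** *Let $F^\star_\gamma$ be the maximum of $F(X)-\gamma\operatorname{edges}(X)$ over feasible $X$, and put $t=\gamma/\rho^2$. Suppose that $\rho\le1/64$, that $t>0$ is below an absolute constant, and that $n$ is large enough. Then the supremum of $(F^\star-F^\star_\gamma)/n$ over all $\Sigma$ satisfying (3) is of order*

$$t^{1/2}+\big(t(\alpha+1/\beta)\big)^{1/3}.$$

*Proof.* The positive root of $\delta^3=t(\delta+\alpha+1/\beta)$ has this order and satisfies $\gamma\mathcal E=\delta n$. Apply both theorems with this $\delta$. ∎

### 2.2. Optimality conditions

Call a triple $(X,V,Q)$ *balanced* if $X$ is feasible, the matrices $V,Q\succeq0$ commute with $X$, and, with $U=V-Q-\Sigma$,

$$
U_{ij}X_{ij}=\rho|X_{ij}|\ \text{ for all } i,j,\qquad VX\preceq I+\alpha V,\qquad QX\succeq(\beta-\tfrac12)Q.
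$$

When $\beta=\infty$, we set $Q=0$ and omit all terms involving $Q$.

The identity is strictly feasible, so $X^\star$ has multipliers $P,Q\succeq0$ with $P(X^\star-\alpha I)=Q(\beta I-X^\star)=0$. The optimality conditions show that $(X^\star,(X^\star)^{-1}+P,Q)$ is balanced.

Individual rows of $X$ and diagonal entries of $Q$ can be large. The next lemma controls their interaction.

**Lemma 4.** *Let $(X,V,Q)$ and $(X',V',Q')$ be balanced, and put $w_i=2+Q_{ii}$. Then*

$$
V_{ii}\le w_i,\qquad \operatorname{Tr}Q\le\frac{4n}{\beta},\qquad \sum_{ij}|X'_{ij}|\sqrt{w_iw_j}\le\frac{22n}{\rho}.
$$

*Proof.* Since $U_{ii}=\rho$, we have $V_{ii}=\Sigma_{ii}+\rho+Q_{ii}\le w_i$. Let $r_i=\sum_j|X_{ij}|$. Then

$$
\rho r_i=(UX)_{ii}\le1+\alpha(2+Q_{ii})-(\beta-\tfrac12)Q_{ii}-(\Sigma X)_{ii}.
$$

By (3), this gives

$$
\rho r_i+\tfrac{\beta}{2}Q_{ii}\le2-(\Sigma X)_{ii}.\tag{4}
$$

Summing over $i$ yields $\rho\|X\|_1+\frac\beta2\operatorname{Tr}Q+\langle\Sigma,X\rangle\le2n$. If $\beta<\infty$, the Cauchy–Schwarz inequality also gives

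$$
\sum_i(\Sigma X)_{ii}^2\le\sum_i\Sigma_{ii}(X\Sigma X)_{ii}\le\beta\langle\Sigma,X\rangle\le2\beta n.
$$

The nonnegative vector on the left of (4) therefore has Euclidean norm at most $2\sqrt n+\sqrt{2\beta n}\le3\sqrt{\beta n}$. The same bounds hold for the second triple, so $\sum_ir'_iQ_{ii}\le18n/\rho$. Finally,

$$
\sum_{ij}|X'_{ij}|\sqrt{w_iw_j}\le\sum_ir_i'w_i\le\frac{4n+18n}{\rho}.\qquad∎
$$

## 3. Algorithm

In this section we prove Theorem 1.

**Barrier formulation.** Set

$$
\mu=\frac{\delta}{8(\delta+\alpha+1/\beta)},\qquad
\psi(t)=\begin{cases}\mu\log(t/\mu)-t+\mu,&0<t\le\mu,\\0,&t\ge\mu.\end{cases}
$$

The function $\psi$ is concave, nondecreasing and continuously differentiable, and $\psi(t)\ge\mu\log(t/\mu)-t+\mu$ for all $t>0$. For $\alpha I\prec X\prec\beta I$, define

$$
F_\mu(X)=(1-\mu)\log\det X+\mu\log\det(X-\alpha I)+\operatorname{Tr}\psi(\beta I-X)-\langle\Sigma,X\rangle-\rho\|X\|_1,
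$$

omitting the $\psi$ term if $\beta=\infty$.

For a graph $G$ on the variables, let $X_G$ maximize $F_\mu$ among matrices whose edges lie in $G$. It exists because $F_\mu\to-\infty$ at the boundary of its domain and at infinity. At $X=X_G$, put

$$
V=(1-\mu)X^{-1}+\mu(X-\alpha I)^{-1},\qquad Q=\psi'(\beta I-X),\qquad U=V-Q-\Sigma.
$$

Optimality gives $|U_{ij}|\le\rho$ on $G$ and on the diagonal, and $U_{ij}X_{ij}=\rho|X_{ij}|$ everywhere. We also have $VX=I+\alpha\mu(X-\alpha I)^{-1}$, and $Q$ vanishes on the eigenspaces where $X<\beta-\mu$. Hence $(X,V,Q)$ is balanced. We measure the violation of the remaining dual constraints by

$$
\eta(G)=\max_{ij}\frac{(|U_{ij}|-\rho)_+}{\sqrt{w_iw_j}}.
$$

The matrices $V,Q,\Sigma$ are positive semidefinite with diagonals bounded by $w$, so $\eta(G)\le3$.

**Greedy method.** Start from the empty graph, and set $\eta_0=\rho\delta/44$.

1. Compute $X_G$ and $\eta(G)$.
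2. If $\eta(G)\le\eta_0$, return $X_G$.
3. Otherwise, add to $G$ a pair attaining $\eta(G)$, and repeat.

**Stopping criterion.** Write $X=X_G$ and $\eta=\eta(G)$. For any $X'$ belonging to a balanced triple, Lemma 4 gives

$$
\langle U,X'-X\rangle-\rho\|X'\|_1+\rho\|X\|_1=\langle U,X'\rangle-\rho\|X'\|_1\le22n\eta/\rho.\tag{5}
$$

Taking $X'$ to be the unrestricted maximizer of $F_\mu$ and using concavity, we get

$$
\max F_\mu-F_\mu(X)\le22n\eta/\rho.\tag{6}
$$

Now take $X'=X^\star$ and let $P=V-X^{-1}\succeq0$. Since $X^{-1}-\Sigma=U-P+Q$, concavity and (5) give

$$
F^\star-F(X)\le22n\eta/\rho+\langle P,X-\alpha I\rangle+\langle Q,\beta I-X\rangle.
$$

By Lemma 4,

$$
\langle P,X-\alpha I\rangle=\mu\alpha\operatorname{Tr}X^{-1}\le\mu\alpha\operatorname{Tr}V\le4\mu\alpha n,\qquad
\langle Q,\beta I-X\rangle\le\mu\operatorname{Tr}Q\le4\mu n/\beta.
$$

These two terms sum to at most $\delta n/2$, so the returned matrix is a $\delta$-solution.

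**Progress per iteration.** Let $ij$ be the added pair, and set

$$
E=\operatorname{sign}(U_{ij})(e_ie_j^T+e_je_i^T),\qquad t=\frac{\mu\eta}{12\sqrt{w_iw_j}}.
$$

Suppose that $Y\succ0$, that $\nu\ge\mu$, and that $Z=\nu Y^{-1}$ has diagonal bounded by $w$. Up to sign, the nonzero eigenvalues of $tY^{-1}E$ are $(t/\nu)(Z_{ij}\pm\sqrt{Z_{ii}Z_{jj}})$. Their moduli are at most $\eta/6\le1/2$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

$$
\nu\log\det(Y\pm tE)\ge\nu\log\det Y\pm t\langle Z,E\rangle-4t^2w_iw_j/\mu.\tag{7}
$$

This applies directly to the first two terms of $F_\mu$. For the third, take $Y=\mu(I+Q)^{-1}\preceq\beta I-X$. The properties of $\psi$ and the identity $\operatorname{Tr}E=0$ give

$$
\operatorname{Tr}\psi(\beta I-X-tE)\ge\mu\log\det\big((Y-tE)/\mu\big)-\operatorname{Tr}Y+\mu n,
$$

with equality when $t=0$. Thus (7) applies again, with $Z=I+Q$. Adding the three estimates,

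$$
F_\mu(X+tE)-F_\mu(X)\ge2t(|U_{ij}|-\rho)-12t^2w_iw_j/\mu=\mu\eta^2/12.\tag{8}
$$

**Complexity estimate.** Fix an integer $l\ge0$, and consider the iterations with $2^l\eta_0<\eta\le2^{l+1}\eta_0$. Apply (6) at the first of them and (8) at each of them. Their number is at most $528n/(2^l\mu\rho\eta_0)$. Summing over $l$, the method adds at most

$$
\frac{1056\,n}{\mu\rho\eta_0}\le4\cdot10^5\,\mathcal E
$$

edges. This proves Theorem 1. ∎

## 4. Worst-case examples

We prove Theorem 2 with two examples, one for the term $\delta+\alpha$ in (2) and one for the term $1/\beta$. Each starts from an instance in which a large ℓ₁ mass can be distributed in many ways at almost no cost. A small reward then draws this mass onto a random graph with few common neighbors. If few edges carry it, the resulting spectral fluctuations cost more than the reward.

Throughout, $\delta$ is below a sufficiently small absolute constant, and sums over pairs of sites are over ordered pairs.

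### 4.1. Common construction

**A signed projection.** Let $s$ be the power of two with $1/128<\rho s\le1/64$, and let $q\ge s$ be a power of two. Let $h_1,\dots,h_s$ be the columns of a Hadamard matrix. Choose $s$ directions in the plane $\mathbb F_q^2$. Let $J_l$ be the $0/1$ matrix indicating that two points, possibly equal, lie on a common line in direction $l$. Define

$$
N=\sum_{l=1}^s(J_l-I)\otimes h_lh_l^T,\qquad \Pi=\frac{N+sI}{qs}=\sum_{l=1}^s\frac{J_l}{q}\otimes\frac{h_lh_l^T}{s}.
$$

Designs and Hadamard matrices are combined in a similar way in [11].

The matrix $N$ has order $n_0=q^2s$ and zero diagonal. Each row has $s^2(q-1)$ nonzero entries, all equal to $\pm1$. Since the $h_l$ are orthogonal, $\Pi$ is an orthogonal projection with diagonal $1/q$. In particular, $N\succeq-sI$, and the nuclear norm of $N$ is at most $2sn_0$.

We call the indices of $N$ *sites*. Each site carries $m$ variables, so that $n=n_0m$ until Section 4.4. We write $X_{uv}$ for the $m\times m$ block of $X$ at sites $u,v$.

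**A random subgraph.** We use the following consequence of [12, Corollary 3.12 and Remark 3.13]. Suppose that a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by one in modulus, and that the variances in each row sum to at most $v$. Then its expected spectral norm is $O(\sqrt v+\sqrt{\log n})$.

**Lemma 5.** *There are absolute constants $C_1,K_0\ge1$ with the following property. Let $K\ge\max\{K_0,m,s\}$ and $K^8\le q<2K^8$. Let $R\succeq0$ be an $m\times m$ matrix with entries in $\{0,\pm1\}$ and at most two nonzeros per row. Then setting some entries of $N\otimes R$ to zero gives a symmetric matrix $A$ such that:*

*(i) The matrix $\Delta=\frac sKA-(\Pi-I/q)\otimes R$ satisfies $\|\Delta\|\le C_1s/\sqrt K$.*

*(ii) Each block $A_{uv}$ has at most one nonzero entry. In the graph on sites defined by $A_{uv}\ne0$, any two distinct sites have at most 12 common neighbors.*

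*Proof.* Keep each symmetric pair of entries independently with probability $p=K/(qs^2)$. The variances in each row sum to at most $2K$, and $n\le4K^{18}$. By the quoted bound and Markov's inequality, $\|A-pN\otimes R\|=O(\sqrt K)$ with probability at least $1/2$.

A block has at most $2m$ candidate entries. The probability that it keeps two or more is at most $(2mp)^2$. The probability that two given blocks in one block row are both nonzero obeys the same bound. Each site has at most $s^2q$ candidate neighbors, and

$$s^2q(2mp)^2\le4K^4/q\le4q^{-1/2}.$$

Hence a given site has 13 multiply occupied blocks with probability at most $(4q^{-1/2})^{13}$. The same bound holds for a given pair of sites having 13 common neighbors. There are at most $q^6$ sites and pairs, so for large $K_0$ some outcome avoids all these events and satisfies the norm bound.

Delete the multiply occupied blocks in this outcome. This removes at most 24 entries per row, so it changes $A$ by at most 24 in spectral norm. ∎

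**Parameters.** We set

$$
\tau=2000\delta,\qquad \varepsilon=\tau/s,\qquad \sigma=512C_1^2\tau,\qquad K=(C_1s/\sigma)^2,\qquad \kappa=10^{-6}C_1^{-2},
$$

and take $q$ to be the power of two in $[K^8,2K^8)$. Then $\|\Delta\|\le\sigma$, $2/q\le\sigma$ and $\kappa\sigma\le\tau/1000$. Both examples will have $m\le33/\sigma\le K$.

Two consequences of (i) will be needed:

$$
\varepsilon A\succeq-\tfrac1{256}I,\qquad 0.99\le\frac{\|A\|_F^2}{Kn_0\|R\|_1}\le1.01.\tag{9}
$$

The first follows from $\frac sKA\succeq-2\sigma I$. For the second, use $\|A\|_F^2=\langle A,N\otimes R\rangle$ and the nuclear norm bound on $N$. They show that the ratio is within $2\sigma$ of $1-1/q$.

**Form of the examples.** Both examples have the form

$$
\Sigma=W+P-Q-U+\varepsilon A,\qquad W=I\otimes X_0^{-1},\tag{10}
$$

with $X_0\succ0$, $P,Q\succeq0$ and $|U_{ij}|\le\rho$. Define

$$
a(X)=-\langle A,X\rangle,\qquad D(X)=\langle W,X\rangle-\log\det(WX)-n,\qquad L(X)=\rho\|X\|_1-\langle U,X\rangle.
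$$

Substituting (10) into $F$ gives, for a constant $\bar F$,

$$
F(X)=\bar F+\varepsilon a(X)-g(X),\qquad g(X)=D(X)+L(X)+\langle P,X-\alpha I\rangle+\langle Q,\beta I-X\rangle.\tag{11}
$$

All four terms of $g$ are nonnegative on the feasible set. The quantity $L(X)$ is itself a sum of nonnegative terms, one for each entry.

**Counting edges.** Given $X$, join two sites $u,v$ if $X_{uv}$ and $A_{uv}$ have a common nonzero position, and call the resulting graph $H$. A site is *heavy* if its degree in $H$ exceeds

$$k=2\cdot10^4\operatorname{edges}(X)/n_0.$$

At most $10^{-4}n_0$ sites are heavy. Let $H'$ be the subgraph induced on the other sites.

**Lemma 6.** *Suppose that an $n_0\times n_0$ matrix $T\succeq0$ and a number $M>0$ satisfy*

$$
\sum_{uv\in H'}|T_{uv}|\ge M/2,\qquad \sum_{u\ne v}|T_{uv}|\le11M,\qquad \operatorname{Tr}T\le10\varepsilon M/\kappa.
$$

*Then $X$ has $\Omega(n_0/(\rho\delta)^2)$ edges.*

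*Proof.* Let $E_{uv}=\operatorname{sign}T_{uv}$ on $H'$, and $E_{uv}=0$ elsewhere. The diagonal entries of $E^2$ are at most $k$. By Lemma 5(ii), its other entries have modulus at most 12. The Cauchy–Schwarz inequality gives

$$
M^2/4\le\langle E,T\rangle^2\le(\operatorname{Tr}T)\langle E^2,T\rangle\le(\operatorname{Tr}T)(k\operatorname{Tr}T+132M).
$$

Thus $1/4\le100k\varepsilon^2/\kappa^2+1320\varepsilon/\kappa$. For small $\delta$, this forces $k\ge\kappa^2/(800\varepsilon^2)$. The claim follows because $\varepsilon=O(\rho\delta)$. ∎

### 4.2. The lower end of the spectrum

This example requires $\Omega(n(\delta+\alpha)/(\rho\delta)^2)$ edges. It includes the case $\alpha=0$, $\beta=\infty$.

**Data.** Let $\lambda=\alpha+2\sigma$, and let $m$ be the least even integer with $m\ge6/\lambda$, so that $m\le8/\lambda$. Put

$$
X_0=\tfrac32I-(\tfrac32-\lambda)\frac{\mathbf 1\mathbf 1^T}{m},\qquad R=I_{m/2}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
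$$

Note that $R/2$ is a projection and $R\mathbf 1=0$. In (10), take

$$
P=\kappa I\otimes\mathbf 1\mathbf 1^T,\qquad Q=0,\qquad U=\rho\big(I\otimes(2I-\mathbf 1\mathbf 1^T)-N\otimes R\big).
$$

We have $W\succeq\frac23I$ and $U\preceq I/16$, so $\Sigma\succ0$ by (9). Also $W_{ii}\le5/6$, so $\Sigma_{ii}\le1$. Set $M=(\frac32-\alpha)sn$, so that $\varepsilon M\ge\tau n$.

**A good feasible point.** Let $y=0.9(\frac32-\alpha)$, and define

$$
X_1=I\otimes X_0-y(\Pi-I/q)\otimes\frac R2,\qquad X^\circ=X_1-\frac y2\Delta=I\otimes X_0-\frac{ys}{2K}A.
$$

The matrix $X_1$ has eigenvalue $\lambda$ on the vectors that are constant on each site. Its other eigenvalues lie in $[\alpha+0.1,1.6]$. Since $\|X^\circ-X_1\|\le\sigma$, the matrix $X^\circ$ is feasible and $X^\circ\succeq X_1/2\succeq W^{-1}/30$.

By (9), $a(X^\circ)\ge0.89M$. The signs of $X^\circ$ agree with those of $U$, so $L(X^\circ)=0$. Moreover, $\langle P,X^\circ-\alpha I\rangle=2\kappa\sigma n\le0.002\,\varepsilon M$.

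To bound $D$, apply $t-1-\log t\le(t-1)^2/t$ to the eigenvalues of $WX^\circ$. This gives

$$
D(X^\circ)\le30\frac{s^2}{K^2}\operatorname{Tr}(WAWA)\le30\frac{s^2}{K^2}\|A\|_F^2\le61\sigma^2n\le0.01\,\varepsilon M.
$$

The second inequality holds because each nonzero block of $A$ has a single entry and $W_{ii}\le1$.

Comparing with $X^\circ$ in (11), we conclude that every $\delta$-solution $X$ satisfies

$$
\varepsilon a(X)-g(X)\ge0.8\,\varepsilon M.\tag{12}
$$

**Mass between sites.** Fix such an $X$ and write $g=g(X)$. Let $d_u=2$ on heavy sites and $d_u=1$ elsewhere, and put $\Lambda=\operatorname{diag}(d)$. The nonnegative numbers $\|X_{uv}\|_1+N_{uv}\langle R,X_{uv}\rangle$, for $u\ne v$, sum to at most $L(X)/\rho\le128sg$. Using $\Lambda N\Lambda\succeq-s\Lambda^2$ and $X\succeq\alpha I$, we obtain

$$
\sum_{u\ne v}d_ud_v\|X_{uv}\|_1\le2s\langle B,X-\alpha I\rangle+512sg,\qquad B=\Lambda^2\otimes\frac R2.
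$$

Here $\operatorname{Tr}B\le1.03n/2$ and $\|B\|\le4$.

For every $W'\succ0$ we have $\langle W',X\rangle-\log\det X\ge\log\det W'+n$. Take $W'=W-tB$ with $t=10^{-3}$. Since $W$ acts as $2/3$ on the range of $B$,

$$
g\ge D(X)\ge t\langle B,X\rangle+\log\det(I-\tfrac32tB)\ge t\langle B,X\rangle-\tfrac32t\operatorname{Tr}B-\tfrac94t^2\operatorname{Tr}B^2.
$$

Combining the last two displays gives

$$
a(X)\le\sum_{u\ne v}d_ud_v\|X_{uv}\|_1\le1.05M+2600sg.
$$

With (12), this yields $g\le0.25\,\varepsilon M+2600\tau g$. For small $\delta$, we conclude that

$$
g\le\varepsilon M,\qquad \sum_{u\ne v}d_ud_v\|X_{uv}\|_1\le1.1M.\tag{13}
$$

**Number of edges.** Define $T_{uv}=\mathbf 1^T(X-\alpha I)_{uv}\mathbf 1$. Then $T\succeq0$ and $\kappa\operatorname{Tr}T\le g$.

Let $a_1$ be the ℓ₁ mass of $X$ on the support of $A$, and let $a_2$ be the part of this mass incident to heavy sites. Let $a_3$ be the mass between distinct sites outside the support of $A$. By (12), $a_1\ge0.8M$. By (13), $a_1+a_2+a_3\le1.1M$. Each block contains at most one entry of $A$, so

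$$
\sum_{uv\in H'}|T_{uv}|\ge a_1-a_2-a_3\ge2a_1-1.1M\ge M/2.
$$

The other hypotheses of Lemma 6 follow from (13). Since $n_0=n/m\ge n(\alpha+\delta)/8$, the claimed bound follows.

### 4.3. The upper end of the spectrum

Now assume that $\alpha+\delta\le c_0/\beta$, for a sufficiently small absolute constant $c_0$. In particular, $\beta\sigma\le1/2$. This example requires $\Omega(n/(\beta\rho^2\delta^2))$ edges.

**Data.** Let $\lambda=\beta(1-\sigma)$. Each site is a star with a center, indexed by $0$, and $b=\lceil64\lambda\rceil$ leaves, so that $m=b+1\le66\lambda$. Write its vectors as $(z_0,z)$, and put $\bar z=\mathbf 1^Tz$. Define $X_0$ by the quadratic form

$$
\tfrac32\big(z_0^2+\|z-\theta z_0\mathbf 1\|^2\big),\qquad\text{where }\theta>0,\quad b\theta^2=\frac{(\lambda-3/2)^2}{3\lambda/2}.
$$

Then $\theta^2\le1/96$, and $X_0^{-1}$ has quadratic form $\frac23((z_0+\theta\bar z)^2+\|z\|^2)$. The eigenvalues of $X_0$ are $\lambda$, $9/(4\lambda)$ and $3/2$. An eigenvector for $\lambda$ is $\xi=(1,-\chi\mathbf 1)$, where $\chi>0$ and $b\chi^2=3/(2\lambda)$. Thus $\|\xi\|^2\le2$ and $\chi^2\le1/8$.

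Take $R=e_0e_0^T$, so that $A$ and $\Delta$ involve only the centers. Put $\ell=(0,\mathbf 1)$ and

$$
S=\begin{pmatrix}1&-\mathbf 1^T\\-\mathbf 1&\frac32I-\frac12\mathbf 1\mathbf 1^T\end{pmatrix}.
$$

In (10), take

$$
P=\tfrac32\rho(N+sI)\otimes\ell\ell^T,\qquad Q=\kappa I\otimes\xi\xi^T,\qquad U=\rho(I-N)\otimes S.
$$

The diagonal entries of $\Sigma$ are at most $\frac23(1+\theta^2)+\frac32\rho s\le1$.

To check positivity, let $r=\rho(s+1)\in(1/128,1/32]$ and write

$$
\Sigma=I\otimes(X_0^{-1}-rS-\kappa\xi\xi^T)+\rho(N+sI)\otimes(S+\tfrac32\ell\ell^T)+\varepsilon A.
$$

The middle term is positive semidefinite, because $S+\frac32\ell\ell^T$ has quadratic form $(z_0-\bar z)^2+\frac32\|z\|^2$. The quadratic form of $-S$ is at least

$$
-5z_0^2+\tfrac14\bar z^2-\tfrac32\|z\|^2\ \ge\ z_0^2+\tfrac18\bar z^2-12(z_0+\theta\bar z)^2-\tfrac32\|z\|^2.
$$

That of $\xi\xi^T$ is at most $2(z_0^2+\bar z^2/8)$. Hence

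$$X_0^{-1}-rS-\kappa\xi\xi^T\succeq(r-2\kappa)e_0e_0^T\succeq e_0e_0^T/256.$$

By (9), $\varepsilon A\succeq-I\otimes e_0e_0^T/256$, so $\Sigma\succeq0$.

**A good feasible point.** Let

$$y=(X_0)_{00}-1=\lambda+\frac9{4\lambda}-\frac52,\qquad M=ysn_0.$$

Then $\beta/5\le\lambda/4\le y\le\beta$, and $\varepsilon M=\tau yn_0\ge7\delta n$. Define

$$
X_2=\operatorname{diag}\big(1,(\alpha+\delta)I_b\big),\qquad X_1=(I-\Pi)\otimes X_0+\Pi\otimes X_2,\qquad X^\circ=X_1-y\Delta.
$$

We have $X^\circ\preceq(\lambda+\beta\sigma)I=\beta I$. For the lower bound, note that

$$
y\Delta\preceq\tfrac12I\otimes e_0e_0^T,\qquad X_0-\tfrac12e_0e_0^T\succeq\tfrac23X_0\succ\alpha I,\qquad X_2-\tfrac12e_0e_0^T\succ\alpha I.
$$

Thus $X^\circ$ is feasible.

Between distinct centers, $X^\circ$ equals $-ysA/K$, so $a(X^\circ)\ge0.99M$ by (9). Its other entries between distinct sites are those of $-N\otimes(X_0-X_2)/(qs)$, and its diagonal blocks have the sign pattern of $X_0$. Hence $L(X^\circ)=0$. Since $\Delta$ has zero diagonal blocks and involves only the centers,

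$$
\langle P,X^\circ-\alpha I\rangle=\tfrac32\rho sn_0b\delta\le\frac{\delta n}{40},\qquad
\langle Q,\beta I-X^\circ\rangle\le2\kappa\beta n_0(\sigma+1/q)\le0.02\,\varepsilon M.
$$

It remains to bound $D$. We have $\operatorname{Tr}(X_0^{-1}X_2)\le m$, $\det X_0=(3/2)^m$ and $\det X_2\ge\delta^m$. Therefore

$$
D(X_1)\le\frac nq\log\frac3{2\delta}\le\frac{\delta n}{100}.
$$

The principal submatrix of $X_1^{-1}$ on the centers is $\frac23I+\frac13\Pi\preceq I$. Also $\langle W,\Delta\rangle=\operatorname{Tr}\Delta=0$. It follows that

$$
D(X^\circ)-D(X_1)=-\log\det(I-yX_1^{-1}\Delta)\le y\sigma n_0/q+y^2\sigma^2n_0\le0.01\,\varepsilon M,
$$

provided $c_0$ is small.

Altogether, $g(X^\circ)\le0.04\,\varepsilon M$. Since $0.99-0.04-1/7>0.8$, every $\delta$-solution again satisfies (12).

**Number of edges.** Fix a $\delta$-solution $X$ and write $g=g(X)$. Define $T_{uv}=\xi^T(\beta I-X)_{uv}\xi$. Then $T\succeq0$ and $\kappa\operatorname{Tr}T\le g$. For $u\ne v$, put

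$$
x_{uv}=\sum_{ij}|\xi_i\xi_j(X_{uv})_{ij}|,\qquad \omega_{uv}=\|X_{uv}\|_1+N_{uv}\langle S,X_{uv}\rangle.
$$

The numbers $\omega_{uv}$ are nonnegative and sum to at most $128sg$. For each $i,j$, either $S_{ij}=\operatorname{sign}(\xi_i\xi_j)$ or $S_{ij}=-1/2$. Checking these two cases entry by entry gives

$$
x_{uv}-4\omega_{uv}\le N_{uv}T_{uv}\le|T_{uv}|\le x_{uv}.\tag{14}
$$

The matrix with entries $\xi^TX_{uv}\xi$ is positive semidefinite, has diagonal at most $2\beta\le10y$, and equals $-T$ off the diagonal. Using $N\succeq-sI$ and (14), we obtain, for any positive weights $d_u$,

$$
\sum_{u\ne v}d_ud_vx_{uv}\le10ys\sum_ud_u^2+512(\max_ud_u)^2sg.\tag{15}
$$

First take $d_u=1$. Since $a(X)\le\sum_{uv\in H}x_{uv}$, inequalities (12) and (15) give $g\le9.2\,\varepsilon M+512\tau g$. For small $\delta$, it follows that

$$g\le10\varepsilon M,\qquad \sum_{u\ne v}x_{uv}\le11M.$$

Next take $d_u=100$ on heavy sites and $d_u=1$ elsewhere, so that $\sum_ud_u^2\le2n_0$. Since $sg\le10\tau M$, the right side of (15) is at most $21M$. The pairs incident to heavy sites thus contribute at most $0.21M$ to $\sum x_{uv}$. By (12) and (14),

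$$
\sum_{uv\in H'}|T_{uv}|\ge0.8M-0.21M-512sg\ge M/2.
$$

Lemma 6 applies, and $n_0\ge n/(66\beta)$ gives the claimed bound.

### 4.4. Other dimensions

We apply the preceding constructions with $4\delta$ in place of $\delta$, using Section 4.3 if $\alpha+4\delta\le c_0/\beta$ and Section 4.2 otherwise. In either case, we obtain a matrix of order $n_1\le4K^{18}\le(\rho\delta)^{-36}$ whose $4\delta$-solutions all have

$$
\Omega\Big(n_1\frac{\delta+\alpha+1/\beta}{\rho^2\delta^2}\Big)
$$

edges.

For $n\ge n_1$, let $\Sigma$ be block diagonal, with $t=\lfloor n/n_1\rfloor\ge n/(2n_1)$ copies of this matrix and an identity block. Setting the off-diagonal blocks of a feasible $X$ to zero preserves feasibility and creates no edges. By Fischer's determinant inequality, it does not decrease $F$. The problem therefore separates over the blocks.

For a $\delta$-solution, the objective errors of the $t$ blocks sum to at most $\delta n\le2\delta tn_1$. At least half of these blocks are thus $4\delta$-solutions, and together they contain $\Omega(\mathcal E)$ edges. This proves Theorem 2. ∎
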